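# The Exact Communication Cost of Two Party Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA) can be computed by alternating least squares regressions, each of which reads only one of the two $n\times p$ data matrices. We ask how many bits must pass between the two sides. For independent Gaussian views we determine the answer exactly, over all interactive protocols. When $n\gg p\gg1$, capturing a fraction $r$ of the top canonical correlation costs $2r\arcsin(r)/\sqrt{1-r^2}$ nats per sample, and a quantized least squares iteration attains this cost. For arbitrary data, additive error $\varepsilon$ costs $\min\{p/\varepsilon^2,\ n^{3/4}p^{1/4}/\sqrt\varepsilon\}$ bits up to logarithmic factors, provided $n\ge4p$ and $p$ exceeds a fixed power of $1/\varepsilon$.

## 1 Introduction

CCA [13] looks for the most correlated directions in the column spaces of two data matrices $X$ and $Y$. Lu and Foster [14] compute it by applying the projections $H_X$ and $H_Y$ onto these spaces in turn. Their iteration is a conversation: the owner of $X$ sends $n$ fitted values, and the owner of $Y$ regresses them on $Y$ and sends $n$ fitted values back. They study the arithmetic inside each regression. We study what has to travel between the regressions, which is the main cost when the views are stored at different sites [21].

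For additive error $\varepsilon$ the plain iteration sends $\tilde O(n/\varepsilon)$ bits. Acceleration [1] lowers this to $\tilde O(n/\sqrt\varepsilon)$, and a preliminary sketch [3] caps $n$ at $\tilde O(p/\varepsilon^2)$. Shrestha and Fu [21] quantize the messages with error feedback and prove convergence. The lower bounds we know of concern other problems. They treat a single correlation [6, 12], regression with the rows divided among machines [10], or algorithms restricted to matrix-vector products or linear spans [2, 7, 22].

Our main result is the exact tradeoff between bits and correlation for independent Gaussian views, at every ratio $p/n\le1/2$ (Theorem 1). Such exact constants for unrestricted interaction are known for a few discrete problems, such as bitwise AND and set disjointness [5, 15]. We also show that in high dimension independent views are the hardest inputs up to logarithmic factors (Theorem 2). The matching protocol improves on the accelerated iteration by a factor $(n/p)^{1/4}$.

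The lower bound is the harder half, because a message may be any function of a view. We follow the posterior means of $H_X$ and $H_Y$ and show that they are nearly triangular in a common basis, whatever the protocol does. To do so we add a few bits that remove posterior correlations, an idea from [17, 20]. We then bound the correlation of a triangular pair by its entropy, using a moving barrier in the spirit of [4]. This inequality is an entropy analogue of the bound on the numerical radius of a nilpotent contraction [11].

## 2 Background: Two Party CCA

### 2.1 Definition

**Definition 1.** Alice holds $X$ and Bob holds $Y$, both $n\times p$ of full column rank. They share randomness, compute for free, and exchange bits in any number of rounds. Alice then outputs a unit vector $x\in\operatorname{span}X$ and Bob outputs a unit vector $y\in\operatorname{span}Y$. The *captured correlation* is $\langle x,y\rangle$. A protocol has *rate* $R$ if it sends at most $Rn/\ln2$ bits, that is, $R$ nats per sample.

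The largest possible value of $\langle x,y\rangle$ is the top canonical correlation $d_1$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants.

### 2.2 Independent Views and the Rate Function

By *independent views* we mean that all entries of $X$ and $Y$ are i.i.d. standard normal. For $0<\alpha\le1/2$ let
$$\sigma=\sqrt{\alpha(1-\alpha)},\qquad \beta=\sqrt{\alpha/(1-\alpha)}.$$
If $p/n\to\alpha$ then $d_1\to2\sigma$ [23, 24]. Projecting a common vector captures correlation $\alpha$ without any communication. For a target $d\in(\alpha,2\sigma)$ put $\lambda=d/\sigma<2$ and
$$R_\alpha(d)=\int_\beta^\lambda\frac{m\,dm}{m^2-\lambda m+1}-\alpha\ln\frac{d(1-\alpha)}{\alpha(1-d)}.\tag{1}$$

The algorithm and the lower bound both use a second form of (1). For $0<s\le d$ let
$$g(s)=\frac1{d+s/\beta^2},\qquad m(s)=\frac\beta{g(s)},\qquad s_*=\beta^2(1-d)<d.$$
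Thus $g(s_*)=1$ and $m(d)=\lambda$. For a pair $(s_1,s_2)$ write $m_i=m(s_i)$ and
$$c_1=s_1-d+g(s_2)=\frac{\beta(1+m_1m_2-\lambda m_2)}{m_2},\qquad \omega_1=\frac1{c_1}-\frac\alpha{s_1}.\tag{2}$$
Define $c_2,\omega_2$ by exchanging the indices. Note that
$$s_1/\alpha-c_1=1/g(s_1)-g(s_2).\tag{3}$$
On the diagonal $s_1=s_2=s$ we write $c(s)$ and $\omega(s)$. We have $c(s)>0$ because $\lambda<2$, and $\omega(s)>0$ for $s>s_*$ by (3). Substituting $m=m(s)$ in (1) gives
$$R_\alpha(d)=\int_{s_*}^d\omega(s)\,ds.\tag{4}$$

## 3 Compute CCA by Quantized Least Squares

### 3.1 A Special Case: Independent Views

Algorithm 1 uses many very coarse messages. Each one describes the part of the sender's current fit that has not been sent yet. This resembles error feedback [21] and incremental message passing [18].

**Algorithm 1: CCA via quantized LS**

**Input:** a target $d$, a number $s_0\in(s_*,d)$ and an integer $N$.
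**Output:** unit vectors $x\in\operatorname{span}X$ and $y\in\operatorname{span}Y$.

1. Solve $s'=1/\omega(s)$, $s(0)=s_0$, up to the time $L$ at which $s(L)=d$. With $g=g(s)$ and $f=1/(c(s)\omega(s))$, solve
$$E'=E\left[\frac{(f-1)^2+f^2g^2}{\alpha}-f^2(1+g^2)\right],\qquad E(0)=\beta^{-2}.$$
Put $h=L/N$ and $\rho=\sqrt{1-e^{-h}}$.
2. Fix a unit vector $\xi_0\in\mathbb R^n$ and set $u_0=v_0=1$. Throughout, $x_t$ is the shortest vector in $\operatorname{span}X$ with $\langle x_t,\xi_i\rangle=u_i$ for $i\le t$. Likewise $y_t$ is the shortest vector in $\operatorname{span}Y$ with $\langle y_t,\xi_i\rangle=v_i$ for $i\le t$.
3. For $t=1,\dots,2N$, with Alice sending at odd $t$ and Bob at even $t$:
   - Draw a shared list of $\lceil e^{nh/2}\rceil$ uniform unit vectors orthogonal to $\xi_0,\dots,\xi_{t-1}$.
   - The sender names the vector in the list that has the largest inner product with the sender's current fit. This is $\xi_t$.
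   - The sender's new coefficient ($u_t$ or $v_t$) is $\rho f\sqrt E$, and the receiver's is $\rho fg\sqrt E$. Both are evaluated at time $h\lfloor(t-1)/2\rfloor$.
4. Normalize $x_{2N}$ and $y_{2N}$.

The next theorem says that no protocol does better.

**Theorem 1.** *Consider independent views with $2p\le n$ and $p/n\to\alpha>0$, and let $\alpha<d<2\sigma$.*

*(a) If $R>R_\alpha(d)$, then Algorithm 1 with suitable fixed inputs has rate $R$ and captures correlation at least $d$ with probability tending to 1.*

*(b) If $R<R_\alpha(d)$, then every protocol of rate $R$ captures correlation at least $d$ with probability tending to 0.*

Part (a) follows by tracking three scalar quantities, and part (b) follows from Section 4. All proofs are in the supplementary materials.

**Remark 1.** Put $d=2\sigma r$, so that $r$ is the fraction of $d_1$ captured. Then
$$\lim_{\alpha\to0}R_\alpha(2\sigma r)=\frac{2r\arcsin r}{\sqrt{1-r^2}}.$$
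The table gives the optimal number of bits per sample. The ratio $0.05$ is that of the URL experiment in [14].

| | $r=0.5$ | $r=0.9$ | $r=0.99$ |
|---|---|---|---|
| $\alpha\to0$ | 0.87 | 6.67 | 28.9 |
| $\alpha=0.05$ | 0.71 | 6.44 | 28.7 |

So an entire computation to 99% accuracy needs fewer bits than one single precision message of the plain iteration.

### 3.2 General Case

Let $\mathrm{CC}(n,p,\varepsilon)$ be the least number of bits with which a protocol captures correlation $d_1-\varepsilon$, with probability at least $2/3$, on every input.

**Theorem 2.** *Let $\mathcal B=\min\{p/\varepsilon^2,\ n^{3/4}p^{1/4}/\sqrt\varepsilon\}$. For all $n\ge p$ and $0<\varepsilon\le1/2$,*
$$\mathrm{CC}(n,p,\varepsilon)=O\big(\mathcal B\log^4(p/\varepsilon)\big).$$
*There are absolute constants $\varepsilon_0,C_0>0$ such that $\mathrm{CC}(n,p,\varepsilon)=\Omega(\mathcal B)$ whenever $\varepsilon\le\varepsilon_0$, $n\ge4p$ and $p\ge\varepsilon^{-C_0}$.*

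The upper bound adapts shift-and-invert with variance reduction [9], with a $p$-dimensional sketch in the role of a stochastic gradient. The exponent $3/4$ appears in the running times of [1, 9]. Theorem 2 shows that it is forced on two parties with unlimited computing power.

## 4 Lower Bound

### 4.1 Staircase Pairs

For a symmetric matrix $0\prec A\prec I$ define the convex, nonnegative function
$$S(A)=-\alpha\ln\det\frac A\alpha-(1-\alpha)\ln\det\frac{I-A}{1-\alpha}.$$

**Definition 2.** Let $0\prec A,B\prec I$ have the same size, with leading $j\times j$ blocks $A_j,B_j$. They form a *staircase pair* if every index $j$ belongs either to Alice, meaning $B_j=B_{j-1}\oplus\alpha$, or to Bob, meaning $A_j=A_{j-1}\oplus\alpha$.

**Lemma 1.** *Let $\alpha<d<2\sigma$. If a staircase pair has $\|A^{1/2}B^{1/2}\|\ge d$, then $S(A)+S(B)\ge2R_\alpha(d)$.*

### 4.2 Analysis of an Arbitrary Protocol

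The next lemma connects $S$ with information.

**Lemma 2.** *Let $\alpha=p/n\le1/2$. Suppose a random rank $p$ projection in $\mathbb R^n$ has mean $A$, and its law has relative entropy $K$ with respect to the uniform law.*

*(i) We have $\|A-\alpha I\|_F^2\le CK/n$.*

*(ii) If $A'$ is the compression of $A$ to a subspace of dimension $D<p$, then*
$$K\ge\frac n2\Big(1-\frac{D+1}p\Big)S(A')-CD^2\ln n.$$

We show that the posterior means of $H_X$ and $H_Y$ are close to a staircase pair. The two lemmas then give a bound at finite $n$.

**Theorem 3.** *Let $M=n^{1/3000}$, $1/M\le\alpha=p/n\le1/2$ and $\alpha<d<2\sigma$. Suppose $R\le\min\{M,\ R_\alpha(d)-1/M\}$. On independent views, a protocol of rate $R$ captures correlation at least $d+1/M$ with probability at most $C/M$.*

## 5 Conclusion and Future Work

We found the exact number of bits per sample that CCA needs on independent views, and the worst case cost up to logarithmic factors. The constant $C_0$ from our proof is very large, so the regime of high accuracy relative to $p$ remains open. Algorithm 1 searches exponentially long lists, and a practical version would need an efficient quantizer. It would also be interesting to find the exact rate for several canonical pairs, or for sparse views.

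## Supplementary Materials

### A Proof of Lemma 1

**A potential function.** Let $\Omega$ be the set of $(s_1,s_2)\in(0,d]^2$ with $g(s_1)g(s_2)<1$, and let $\Gamma$ be the curve $g(s_1)g(s_2)=1$. By (3), $s_i>\alpha c_i$ on $\Omega$, and $\omega_1=\omega_2=0$ on $\Gamma$. We construct a continuous, piecewise smooth function $W$ on $\Omega\cup\Gamma$ such that
$$W=0\text{ on }\Gamma,\qquad W(d,d)=2R_\alpha(d),\qquad \partial_iW\le\omega_i\ \text{ wherever }c_i>0.\tag{5}$$

Suppose $s_1\ge s_2$, so that $c_1\ge c(s_2)>0$. Let $(\ell,s_2)$ be the point at height $s_2$ on the diagonal if $s_2\ge s_*$, and on $\Gamma$ otherwise. Integrate $\omega_1ds_1+\omega_2ds_2$ along that curve from $(s_*,s_*)$ to $(\ell,s_2)$, and then horizontally to $(s_1,s_2)$. This defines $W(s_1,s_2)$, and we extend $W$ by symmetry.

The first two claims in (5) follow from the construction and (4). For $s_1\ge s_2$,
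$$\partial_1W=\omega_1,\qquad \partial_2W=\omega_2(\ell,s_2)+\int_\ell^{s_1}\partial_2\omega_1(s,s_2)\,ds.$$
If $c_2(s_1,s_2)>0$, then $c_2>0$ on the whole horizontal segment, since $c_2$ decreases in $s_1$. On this segment $m_1\ge m_2$, so (2) gives $0<m_1c_2\le m_2c_1$. Hence
$$\partial_2\omega_1=(m_2c_1)^{-2}\le(m_1c_2)^{-2}=\partial_1\omega_2.$$
Integrating gives $\partial_2W\le\omega_2$, which proves (5).

**The induction.** Put $S_j=S(A_j)+S(B_j)$. Consider the following quadratic form in $u,v\in\mathbb R^j$:
$$F_j(s_1,s_2)=s_1u^\top(A_j^{-1}-I)u+s_2v^\top(B_j^{-1}-I)v+d\|u\|^2+d\|v\|^2-2u^\top v.$$
We claim that it is positive definite whenever $(s_1,s_2)\in\Omega$ and $W(s_1,s_2)>S_j$. This implies the lemma, because $F_j(d,d)$ is positive definite exactly when $\|A_j^{1/2}B_j^{1/2}\|<d$.

The claim is empty for $j=0$. Assume it for $j$, and suppose $W(s_1,s_2)>S_{j+1}$. By symmetry let $j+1$ belong to Alice, and write
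$$A_{j+1}=\begin{pmatrix}A_j&w\\w^\top&\alpha'\end{pmatrix},\qquad r=\alpha'-w^\top A_j^{-1}w,\qquad \bar r=1-\alpha'-w^\top(I-A_j)^{-1}w.$$
Both Schur complements $r,\bar r$ are positive, and
$$\Delta:=S_{j+1}-S_j=-\alpha\ln\frac r\alpha-(1-\alpha)\ln\frac{\bar r}{1-\alpha}\ \ge\ 1-r-\bar r=w^\top[A_j(I-A_j)]^{-1}w\ \ge0.$$
Let $\mu,\nu$ be the new coordinates of $u,v$, and put $z=w^\top A_j^{-1}u$. Block inversion gives
$$F_{j+1}=F_j+\frac{s_1}r(\mu-z)^2-c_1\mu^2+\frac{(\nu-g(s_2)\mu)^2}{g(s_2)}.\tag{6}$$
If $c_1\le0$, this is positive definite by induction.

Suppose $c_1>0$, and choose $\delta$ with $\Delta<\delta<W(s_1,s_2)-S_j$. Decrease $\hat s$ from $s_1$, writing $\hat c=c_1-(s_1-\hat s)$, until
$$\int_{\hat s}^{s_1}\omega_1(s,s_2)\,ds=\ln\frac{c_1}{\hat c}-\alpha\ln\frac{s_1}{\hat s}$$
equals $\delta$. This happens while $(\hat s,s_2)\in\Omega$ and $\hat c>0$. Indeed, until then (5) gives $W(\hat s,s_2)>S_j\ge0$, so $\Gamma$ is not reached. Also $\hat s>\alpha\hat c$, so the integral would diverge if $\hat c$ or $\hat s$ approached zero. By induction, $F_j(\hat s,s_2)$ is positive definite.

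The weighted AM-GM inequality gives
$$r\frac{\hat s}{s_1}+\bar r\ \ge\ e^{-\Delta}\Big(\frac{\hat s}{s_1}\Big)^\alpha\ >\ e^{-\delta}\Big(\frac{\hat s}{s_1}\Big)^\alpha=\frac{\hat c}{c_1}.$$
With $\kappa=1/c_1-r/s_1$, this rearranges to $(s_1-\hat s)\kappa>1-r-\bar r$. In particular $\kappa>0$. The terms added to $F_j$ in (6) are therefore strictly convex in $(\mu,\nu)$, with minimum $-z^2/\kappa$. By Cauchy-Schwarz,
$$\frac{z^2}\kappa\le\frac{1-r-\bar r}\kappa\,u^\top(A_j^{-1}-I)u\le(s_1-\hat s)\,u^\top(A_j^{-1}-I)u.$$
So the minimum of $F_{j+1}(s_1,s_2)$ over $(\mu,\nu)$ is at least $F_j(\hat s,s_2)$. This completes the induction. ∎

### B Proof of Lemma 2

(i) Let $H_0$ be a fixed rank $p$ projection and let $\|Z\|_F=1$. The function $O\mapsto\operatorname{tr}(ZOH_0O^\top)$ is 2-Lipschitz on $SO(n)$. Concentration on $SO(n)$ [16, Chapter 5] gives, for a uniform projection $H$,
$$\mathbb E\exp\big(t\operatorname{tr}Z(H-\alpha I)\big)\le e^{Ct^2/n}.$$
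The variational formula for relative entropy yields $t\operatorname{tr}Z(A-\alpha I)\le K+Ct^2/n$. Now optimize over $t$ and $Z$.

(ii) Under the uniform law, the compression $G$ of $H$ has the matrix Beta density [19, Section 3.3]. This density $\varphi(G)$ is proportional to
$$\det G^{(p-D-1)/2}\det(I-G)^{(n-p-D-1)/2}\ \propto\ e^{-nS(G)/2}\det\big(G(I-G)\big)^{-(D+1)/2}.$$
The last expression has integral at least $e^{-CD^2\ln n}$, as one sees by restricting every entry of $G-\alpha I$ to $[-n^{-3},n^{-3}]$. Since $\alpha\le1-\alpha$, we also have
$$-\ln\det\big(G(I-G)\big)\le S(G)/\alpha+D\ln(e/\alpha).$$
Therefore
$$-\ln\varphi(G)\ge\frac n2\Big(1-\frac{D+1}p\Big)S(G)-CD^2\ln n.$$
Each entry of $G$ ranges over an interval of length one, so every law of $G$ has nonpositive differential entropy. By data processing, $K\ge-\mathbb E\ln\varphi(G)$ under the given law. Jensen's inequality for $S$ finishes the proof. ∎

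### C Proof of Theorem 3

We may take $n$ large and fix the protocol's randomness. Given any part of the transcript, $X$ and $Y$ are independent, and a new bit changes only the posterior of its sender. Write $A,B$ for the posterior means of $H_X,H_Y$, and put $a=A-\alpha I$ and $b=B-\alpha I$. Below, an event is *likely* if it fails with probability $O(1/M)$.

**Step 1: Extra bits.** At the end of the protocol, both parties announce the signs of the inner products of their outputs with $\lceil\sqrt n\rceil$ shared Gaussian vectors. All posteriors are conditional on these vectors. Two such signs disagree with probability $\arccos\langle x,y\rangle/\pi$. So the transcript determines $\langle x,y\rangle$ up to mean error $O(n^{-1/4})$. By padding, the protocol now has a fixed length $T=O(Mn)$.

Let $\eta=n^{-1/4}$. Call a posterior *settled* if $\operatorname{Var}(u^\top Hv)\le\eta$ for all unit vectors $u,v$. The prior is settled. After each of her bits, and as long as her posterior is not settled, Alice takes a publicly determined violating pair $u,v$ and sends a random sign with mean $u^\top(H_X-A)v$. Bob does the same.

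Each such sign is a fair coin given the past, and it moves $u^\top Av$ or $u^\top Bv$ by more than $\eta$. Let $Q$ be the number of these signs. The expected relative entropy of the posterior is at most the entropy of the transcript. Orthogonality of martingale increments and Lemma 2(i) give
$$\eta^2\,\mathbb EQ\le\mathbb E\big(\|a\|_F^2+\|b\|_F^2\big)\le C(T+\mathbb EQ)/n.$$
Apply this to truncated transcripts first and pass to the limit. It gives $\mathbb EQ=O(M\sqrt n)$, so the process ends almost surely, and at the end
$$\mathbb E\big(\|a\|_F^2+\|b\|_F^2\big)=O(M).\tag{7}$$

Given a complete transcript $\pi$, the posterior has density at most $1/\Pr(\pi)$ with respect to the prior. By Kraft's inequality it is likely that $\Pr(\pi)\ge2^{-|\pi|}e^{-\sqrt n}$. So the relative entropies of the two final posteriors likely satisfy
$$K_X+K_Y\le Rn+O(M^2\sqrt n).\tag{8}$$

Let $\bar x,\bar y$ be the final posterior means of the outputs. Since $xx^\top\preceq H_X$, we have $\bar x\bar x^\top\preceq A$, and similarly $\bar y\bar y^\top\preceq B$. The posterior mean of $\langle x,y\rangle$ is thus $\langle\bar x,\bar y\rangle\le\|A^{1/2}B^{1/2}\|$. Because the transcript nearly determines $\langle x,y\rangle$, it is likely that
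$$\langle x,y\rangle\le\|A^{1/2}B^{1/2}\|+\frac1{2M}.\tag{9}$$

**Step 2: A basis.** Set
$$\gamma=M^{-9},\qquad J=M^{20},\qquad \zeta=M^{-29},\qquad D=2M^{80}.$$
Time $t\in\{0,\dots,T\}$ is the moment after the $t$-th bit and its extra signs. Both posteriors are settled at these times, and only one changes from one time to the next.

Put $t_0=0$. Let $t_{j+1}$ be the first time at which $a$ or $b$ has moved more than $\gamma$ in Frobenius norm since $t_j$, or $T$ if there is no such time. Write $a^j,b^j$ for the values at $t_j$, and $\delta a,\delta b$ for the increments over the window $[t_j,t_{j+1}]$. From now on $a,b$ are the final values.

By (7) and the inequalities of Markov and Doob, it is likely that there are at most $J$ windows and that $\|a^j\|_F^2+\|b^j\|_F^2\le M^2$ for all $j$. In every window at least one increment has Frobenius norm at most $\gamma$. We describe the case $\|\delta b\|_F\le\gamma$. In the other case the roles are exchanged.

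Start with $\mathcal P_0=\{0\}$. Given $\mathcal P_j$, with orthogonal projection $P$, define three subspaces.

- $\mathcal N_j$ is spanned by the left singular vectors of $(I-P)\,\delta b\,P$ with singular value above $\zeta$. Assign it to Bob.
- $\mathcal P_{j+1}$ is spanned by $\mathcal P_j$, $\mathcal N_j$, and the eigenvectors of $a^{j+1}$ and $b^{j+1}$ with eigenvalue above $\zeta$ in absolute value.
- $\mathcal O_j$ is the orthogonal complement of $\mathcal P_j+\mathcal N_j$ in $\mathcal P_{j+1}$. Assign it to Alice.

Each window adds at most $2M^2/\zeta^2$ dimensions, so the last space $\mathcal P$ has dimension at most $D$. Choose an orthonormal basis of $\mathcal P$ in the order $\mathcal N_0,\mathcal O_0,\mathcal N_1,\mathcal O_1,\dots$.

**Step 3: Four small matrices.** We show it is likely that, for every $j$, the matrices
$$P(a-a^j)P,\qquad P\,\delta a\,P,\qquad P\,\delta a\,\delta b\,P,\qquad P\,\delta b\,\delta a\,\delta b\,P\tag{10}$$
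have norm at most $\zeta^3$, and likewise with $a$ and $b$ exchanged.

Condition on the transcript at $t_j$, and suppose $\dim\mathcal P_j\le D$. The matrices $U=H_X-\alpha I-a^j$ and $V=H_Y-\alpha I-b^j$ are independent and centered, and have norm at most one. For basis vectors $u,v$ of $\mathcal P_j$, each of
$$u^\top Uv,\qquad u^\top UVv,\qquad u^\top VUVv$$
has second moment at most $\eta$. This follows by conditioning on $Y$, since Alice's posterior is settled. The conditional expectations of these variables at later stopping times therefore have $L^1$ norm at most $\sqrt\eta=M^{-375}$.

By conditional independence, the first two variables give the entries of the first three matrices in (10). The conditional expectation of the third variable at $t_{j+1}$ is
$$u^\top\delta b\,\delta a\,\delta b\,v+\operatorname{tr}(\delta a\,\Sigma),$$
where $\Sigma$ is the posterior cross covariance of $H_Yv$ and $H_Yu$. Bob's posterior is settled, so $\|\Sigma\|\le\eta$. The nuclear norm of $\Sigma$ is at most one, so $\|\Sigma\|_F\le\sqrt\eta$. The trace term is thus at most $2M\sqrt\eta$ in absolute value.

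There are $O(JD^2)=O(M^{180})$ entries in all, and $\zeta^3=M^{-87}$. Markov's inequality proves the claim.

**Step 4: The staircase pattern.** Let $a',b'$ be the compressions of $a,b$ to $\mathcal P$. Obtain $a^\circ,b^\circ$ from them by zeroing the entries that Definition 2 requires to vanish. We claim
$$\|a'-a^\circ\|+\|b'-b^\circ\|=O(\gamma).\tag{11}$$

Consider rows in $\mathcal N_j+\mathcal O_j$ and columns in $\mathcal P_{j+1}$. On this block $a$ equals $\delta a$ up to norm $O(\zeta)$, by (10) at $j+1$ and because $\|(I-P)a^j\|\le\zeta$. The same holds for $b$ and $\delta b$.

The entries removed from $a$ lie in $\mathcal N_j\times(\mathcal P_j+\mathcal N_j)$ and its transpose. The projection onto $\mathcal N_j$ has the form $\Pi=(I-P)\,\delta b\,PZ$ with $\|Z\|\le1/\zeta$. By (10), $\Pi=\delta b\,PZ+O(\zeta^2)$. Using (10) again, both $\Pi\,\delta a\,P$ and $\Pi\,\delta a\,\Pi$ have norm $O(\zeta)$.

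The entries removed from $b$ lie in $\mathcal O_j\times\mathcal P_{j+1}$ and its transpose. On $\mathcal O_j\times\mathcal P_j$ the matrix $\delta b$ has norm at most $\zeta$, by the choice of $\mathcal N_j$. Its remaining removed entries form a matrix of norm at most $\gamma$ supported on $\mathcal N_j+\mathcal O_j$. These subspaces are orthogonal for different $j$, so those norms do not add up. The total is $O(\gamma+J\zeta)=O(\gamma)$, which proves (11).

**Step 5: Entropy and correlation.** Let $\theta=1-M^{-3}$, $\tilde A=\alpha I+\theta a^\circ$ and $\tilde B=\alpha I+\theta b^\circ$. By (11), every matrix on the segment from $\alpha I+\theta a'$ to $\tilde A$ has spectrum in $[M^{-4}/2,\,1-M^{-4}/2]$. The same holds for $b$. So $(\tilde A,\tilde B)$ is a staircase pair.

For scalars write $S(\alpha+z)=z^2/(2\sigma^2)+k(z)$. On the above range,
$$|k'(z)|\le\frac{z^2}{\sigma^2(\alpha+z)(1-\alpha-z)}=O(M^5z^2).$$
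Zeroing entries does not increase the Frobenius norm, so it does not increase the quadratic part of $S$. Along the segment, $\operatorname{tr}k$ changes by $O(\gamma\cdot M^5\cdot M^2)=O(M^{-2})$. Convexity gives $S(\alpha I+\theta a')\le S(\alpha I+a')$. Combining these facts with Lemma 2(ii) and (8),
$$S(\tilde A)+S(\tilde B)\le2R+O(M^{-2})<2R_\alpha(d).$$
Lemma 1 now gives $\|\tilde A^{1/2}\tilde B^{1/2}\|<d$. This remains true after extending both matrices by $\alpha I$ on $\mathcal P^\perp$, since $\alpha<d$.

The extended matrices are within $O(M^{-3})$ of $A$ and $B$. The quantity $\|A^{1/2}B^{1/2}\|^2$ is 1-Lipschitz in each argument. Hence
$$\|A^{1/2}B^{1/2}\|^2\le d^2+O(M^{-3})<\Big(d+\frac1{2M}\Big)^2.$$
By (9), it is likely that $\langle x,y\rangle<d+1/M$. ∎

### D Proof of Theorem 1

Part (b) follows from Theorem 3, applied with a slightly smaller $d$, since (1) is continuous in $(\alpha,d)$.

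For part (a), Algorithm 1 sends $Ln+O(N)$ nats, and $L<R_\alpha(d)$ by (4). Fix $N$ and let $n\to\infty$. All limits are in probability.

**One round.** Let $\Pi$ be the projection onto $\operatorname{span}X\cap\{\xi_0,\dots,\xi_{t-1}\}^\perp$, a space of dimension $p-O(N)$. Minimality gives $\Pi x_{t-1}=0$ and
$$\|x_t\|^2=\|x_{t-1}\|^2+\frac{(u_t-\langle x_{t-1},\xi_t\rangle)^2}{\|\Pi\xi_t\|^2}.\tag{12}$$
Let $z=x_{t-1}-\sum_{i<t}u_i\xi_i$ be Alice's residual. Then $\Pi z=0$.

Suppose Alice sends. Then $\xi_t=\rho_nz/\|z\|+\sqrt{1-\rho_n^2}\,w$, where $w$ is a uniform unit vector orthogonal to $z,\xi_0,\dots,\xi_{t-1}$. A spherical cap at height $\rho$ has measure $(1-\rho^2)^{n/2+o(n)}$, so $\rho_n\to\rho$. Therefore
$$\langle x_{t-1},\xi_t\rangle-\rho\|z\|\to0,\qquad \|\Pi\xi_t\|^2\to(1-\rho^2)\alpha.$$

Suppose Bob sends. Each $\xi_i$ is drawn from a rotation equivariant density that depends only on one view and the earlier $\xi$'s. So, given $\xi_0,\dots,\xi_{t-1}$, the views are independent, and the law of $X$ is invariant under rotations fixing these vectors. Relative to $X$, Bob's vector is thus uniform in their orthogonal complement. Therefore
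$$\langle x_{t-1},\xi_t\rangle\to0,\qquad \|\Pi\xi_t\|^2\to\alpha.$$
The same invariance shows that the two final residuals are asymptotically orthogonal. Hence $\langle x_{2N},y_{2N}\rangle\to\sum_iu_iv_i$.

**Many rounds.** Initially $\|x_0\|^2\to1/\alpha$, so the squared norm $e$ of the residual starts at $\beta^{-2}$. By (12), each pair of rounds is, up to $O(h^2)$, an Euler step of length $h$ for
$$e'=\frac{(f\sqrt E-\sqrt e)^2+f^2g^2E}\alpha-f^2(1+g^2)E.$$
The solution is $e=E>0$, and the right side is smooth near it. So as $N\to\infty$ the squared residual norms of both parties follow $E$. The sums $\sum u_i^2$ and $\sum v_i^2$ follow a function $\Phi$, and $\sum u_iv_i$ follows a function $\Psi$, where
$$\Phi'=f^2(1+g^2)E,\qquad \Psi'=2f^2gE,\qquad \Phi(0)=\Psi(0)=1.$$
Using $d-s+s/\alpha=1/g$ and $f-1=\alpha/(s\omega)$, we get
$$(\Psi-d\Phi-sE)'=E\Big[cf^2-\frac s\alpha(f-1)^2-\frac1\omega\Big]=0.$$
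At time $L$ this gives $\Psi-d(\Phi+E)=-(s_0-s_*)/\beta^2$. Since $\Phi+E\ge1/\alpha$, the limiting correlation satisfies
$$\frac{\Psi}{\Phi+E}\ge d-(s_0-s_*).$$
To finish, run the algorithm with a target $d'>d$ such that $R_\alpha(d')<R$, with $s_0$ close to the corresponding $s_*$, and with $N$ large. ∎

### E Proof of Theorem 2

**Lower bound.** Use independent views on $n'=\min\{n,\lfloor p/(400\varepsilon)^2\rfloor\}$ samples, padded with zero rows. For small $\varepsilon_0$ we have $(400\varepsilon)^2\le\alpha=p/n'\le1/4$. Take $C_0=6000$, so that $M=(n')^{1/3000}\ge\varepsilon^{-2}$.

By [8], the canonical correlations are distributed as the singular values of a $p\times p$ bidiagonal matrix. Its squared entries, read along the band, are $z_1,(1-z_1)z_2,(1-z_2)z_3,\dots$, with independent
$$z_{2i+1}\sim\mathrm{Beta}\Big(\frac{p-i}2,\frac{n'-p-i}2\Big),\qquad z_{2i}\sim\mathrm{Beta}\Big(\frac{p-i}2,\frac{n'-p-i+1}2\Big).$$
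Let $k=\lceil1/\varepsilon\rceil$. By Chebyshev's inequality, with probability at least $0.9$ the first $2k$ variables are all within $(n')^{-1/4}$ of $\alpha$. Remove the signs of the entries and test the leading $k\times k$ block on constant vectors. This gives
$$d_1\ge(2-1/k)\big(\sigma-O((n')^{-1/8})\big)\ge2\sigma-\varepsilon.$$

Put $d=2\sigma-3\varepsilon$ and $\delta=2-\lambda=3\varepsilon/\sigma\le1/100$. The integrand in (1) is at least $1/(2\delta)$ on $[1,1+\sqrt\delta]$, and the logarithmic term is at most one. Hence $R_\alpha(d)\ge1/(2\sqrt\delta)-1$.

A correct protocol captures correlation $d+\varepsilon\ge d+1/M$ with probability above $1/2$. By Theorem 3 it cannot have rate $1/(4\sqrt\delta)$ on these $n'$ samples. It therefore sends $\Omega(n'\sqrt{\sigma/\varepsilon})=\Omega(\mathcal B)$ bits.

**Upper bound.** With probability $0.99$, a shared Gaussian sketch with $O(p/\varepsilon^2)$ rows preserves all correlations within $\operatorname{span}(X,Y)$ to accuracy $\varepsilon/4$. After rescaling $\varepsilon$, we may therefore assume $n=O(p/\varepsilon^2)$. Below, *negligible* means at most a sufficiently large fixed power of $\varepsilon/n$.

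*Products.* The parties take orthonormal bases $U,V$ of their column spaces. The matrix
$$Z=\begin{pmatrix}0&U^\top V\\V^\top U&0\end{pmatrix}$$
has largest eigenvalue $d_1$ and norm at most one. They can multiply a shared vector $(u,v)$ by $Z$ in two ways.

- In a *full product*, Bob sends $Vv$ and Alice returns $U^\top Vv$, and symmetrically. This takes $O(n)$ numbers.
- In a *sketched product*, they draw a fresh shared $p\times n$ matrix $G$ with $N(0,1/p)$ entries. Bob sends $GVv$ and Alice returns $U^\top G^\top GVv$, and symmetrically. This takes $O(p)$ numbers. It is unbiased, with mean squared error at most $2\|(u,v)\|^2$.

Every transmitted number is rounded at random, without bias, to a grid of negligible mesh. This adds negligible variance. All numbers below have polynomially bounded second moments, so each takes $O(\log(n/\varepsilon))$ bits on average.

*Shifted systems.* Let $\nu=\sqrt{p/n}$ and $d_1+\nu\le\mu\le3$. Given an approximate solution of a system with matrix $\mu I-Z$, compute its residual $r$ by a full product. To estimate the correction $e_*=(\mu I-Z)^{-1}r$, start at $e_0=0$ and iterate
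$$e_{i+1}=e_i+h\,(r-\mu e_i+\widehat{Ze_i}),\qquad h=\nu/64,$$
where the hat denotes a sketched product. Up to negligible terms,
$$\mathbb E\|e_{i+1}-e_*\|^2\le(1-h\nu/2)\,\mathbb E\|e_i-e_*\|^2+4h^2\|e_*\|^2.$$
After $O(n/p)$ steps the mean squared error is at most $\|e_*\|^2/4$. Repeating this refinement solves the system to negligible error with $O(n\log^2(n/\varepsilon))$ bits.

*Outer iteration.* Let $\theta=\min\{1/2,\varepsilon/(6\nu)\}$. From a random unit vector $z_0$, run $k=O(\theta^{-1/2}\log(n/\varepsilon))$ Arnoldi steps for $(\mu I-Z)^{-1}$ using this solver. The queried vectors are orthonormal, so this is an exact run for a negligibly perturbed matrix. Put
$$F=(\mu-d_1)(\mu I-Z)^{-1},\qquad q(t)=\frac{T_k((1+\theta/2)t)}{T_k(1+\theta/2)},$$
where $T_k$ is the Chebyshev polynomial. The matrix $q(F)$ fixes the top eigenvectors of $Z$, and it is negligible on eigenvalues of $Z$ below $d_1-\theta(\mu-d_1)/2$. With high probability $z_0$ has inverse polynomial overlap with a top eigenvector.

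Since $|q|\le1$ on $[-1,1]$, we have $|q|=O(1)$ within complex distance $k^{-2}$ of that interval. By Cauchy's formula, a negligible perturbation of $F$ changes $q(F)$ by at most $O(k^4)$ times as much. So the computed subspace contains a vector negligibly close to $q(F)z_0$.

Compress $Z$ to this subspace using $O(k)$ full products. The top eigenpair, with a negligible amount subtracted from the eigenvalue, gives a unit vector $z$ and a shared number $\hat d$ such that
$$d_1-\theta(\mu-d_1)\le\hat d\le z^\top Zz\le d_1.$$

Start with $\mu=3$ and repeat with $\mu\leftarrow(\mu+\hat d)/2+\nu$. This preserves $d_1+\nu\le\mu\le3$, and after $O(\log n)$ stages $\mu-d_1\le3\nu$. The next stage gives $z=(u,v)$ with $z^\top Zz\ge d_1-\varepsilon/2$.

Since $2\|u\|\|v\|\le1$, the normalized vectors $Uu$ and $Vv$ have correlation at least $d_1-\varepsilon/2$ in absolute value. If $u$ or $v$ vanishes, any unit vectors in the two spans satisfy this. One more full product fixes the sign, with loss at most $\varepsilon/2$.

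The expected total is $O(n\theta^{-1/2}\log^4(n/\varepsilon))=O(\mathcal B\log^4(p/\varepsilon))$ bits. Stopping at a large constant multiple of this bound keeps the success probability above $2/3$. ∎
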